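# A short proof of the Steinberger–Leeb bound for leave-one-out prediction with stable algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinberger and Leeb bounded the expected Kolmogorov distance between the empirical distribution of leave-one-out residuals and the conditional distribution of the prediction error. They assume i.i.d. data, an error that is independent of the features and has a bounded density, and a symmetric, η-stable predictor. We show, by a self-contained argument of less than a page, that the third moment of this distance is then at most $1/n+12\eta$. Their inequality follows, with two of its four terms deleted and a smaller constant in another. The proof uses no discretization and no tail bounds, and it does not need symmetry.

## 1. Introduction

### 1.1. Overview

Suppose that an algorithm is trained on $n$ i.i.d. feature/response pairs and then predicts a new response $y_0$ from its features $x_0$. To attach an interval to the prediction, one needs the distribution of the prediction error given the training sample. The leave-one-out residuals provide a natural estimate of that distribution.

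Theorem 1 of Leeb and Steinberger (2020), restated as (3) below, bounds the error of this estimate for stable algorithms; see also Steinberger and Leeb (2023). Their proof applies an inequality of Bousquet and Elisseeff (2002) at each point of the real line. It then uses tightness of the prediction error to make the bound uniform. The later results of Amann, Leeb and Steinberger (2025) also rely on tightness.

We first map the residuals to $[0,1]$ by the very distribution function that is being estimated. On that scale, the cube of the Kolmogorov distance is bounded by an average over pairs of residuals. Stability makes each pair close to one whose contribution has mean zero. These two observations are the whole proof.

### 1.2. Leave-one-out prediction intervals

Let $n\ge2$, let $z_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R$ for $i=0,\dots,n$, and put $T_n=(z_1,\dots,z_n)$. Deleting $z_i$ from this list gives $T_n^{[i]}$. A predictor is specified by two measurable maps $M_n$ and $M_{n-1}$, and we write

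$$
\hat m_n(x)=M_n(T_n,x),\qquad \hat m_n^{[i]}(x)=M_{n-1}(T_n^{[i]},x),\qquad \hat u_i=y_i-\hat m_n^{[i]}(x_i).
$$

It is *symmetric* if neither map depends on the order of the sample. For $\beta\in(0,1)$, let $\hat q_\beta$ be the $\lceil n\beta\rceil$-th smallest of the residuals $\hat u_i$. The interval of nominal level $1-\alpha$ is

$$
PI_\alpha(T_n,x_0)=\hat m_n(x_0)+(\hat q_{\alpha/2},\,\hat q_{1-\alpha/2}].
$$

### 1.3. Conditional coverage probability

The quantity of interest is $P(y_0\in PI_\alpha(T_n,x_0)\,\|\,T_n)$, where the double bar denotes conditioning. It is governed by the two distribution functions

$$
\hat F_n(s)=\frac1n\sum_{i=1}^n\mathbf 1\{\hat u_i\le s\},\qquad
\tilde F_n(s)=P\big(y_0-\hat m_n(x_0)\le s\,\|\,T_n\big)
$$

through their distance $D_n=\|\hat F_n-\tilde F_n\|_\infty$.

## 2. Finite samples

### 2.1. The class of distributions and the stability condition

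Both conditions are those of Leeb and Steinberger (2020).

**(C1)** For each $P\in\mathcal P$, the pairs $z_0,z_1,\dots$ are i.i.d. and $m_P(x)=E_P[y_0\,\|\,x_0=x]$ exists. The error $u_0=y_0-m_P(x_0)$ is independent of $x_0$, with a bounded Lebesgue density $f_{u,P}$.

For $P\in\mathcal P$, put

$$
\rho_P(a)=(\|f_{u,P}\|_\infty|a|)\wedge1 .
$$

This function is even and subadditive. The predictor is called *η-stable* with respect to $\mathcal P$ if

$$
E_P\,\rho_P\big(\hat m_n(x_0)-\hat m_n^{[i]}(x_0)\big)\le\eta
\qquad\text{for all }P\in\mathcal P\text{ and }i=1,\dots,n .
$$

### 2.2. A lemma on coverage

The following variant of a lemma of Leeb and Steinberger allows for tied residuals. It explains the role of $D_n$ and is not used in the proof of Theorem 1.

**Lemma.** *Under (C1), simultaneously for all $\alpha\in(0,1)$,*

$$
\big|P(y_0\in PI_\alpha(T_n,x_0)\,\|\,T_n)-(1-\alpha)\big|\le2D_n .
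$$

*Proof.* We have $\hat F_n(\hat q_\beta-)\le\beta\le\hat F_n(\hat q_\beta)$, and $\tilde F_n$ is continuous by (C1). Hence $|\tilde F_n(\hat q_\beta)-\beta|\le D_n$. The conditional coverage probability equals $\tilde F_n(\hat q_{1-\alpha/2})-\tilde F_n(\hat q_{\alpha/2})$. ∎

### 2.3. The main theorem

**Theorem 1.** *Let $\mathcal P$ satisfy (C1), and let the predictor, symmetric or not, be η-stable with respect to $\mathcal P$. Then every $P\in\mathcal P$ satisfies*

$$
E_P\,D_n^3\le\frac1n+12\eta. \tag{1}
$$

*Consequently, for every $L>0$,*

$$
E_P\,D_n\le P(|u_0|>L)+2\Big(L\|f_{u,P}\|_\infty\Big(\frac1{2n}+3\eta\Big)\Big)^{1/3}. \tag{2}
$$

The theorem of Leeb and Steinberger assumes symmetry in addition. It states that, for $L>1$ and $\mu\in\mathbb R$,

$$
\begin{aligned}
E_P\,D_n\le{}&P(|u_0|>L)+P\big(|m_P(x_0)-\hat m_n(x_0)-\mu|>L\big)\\
&+3\Big(L\|f_{u,P}\|_\infty\Big(\frac1{2n}+3\eta\Big)\Big)^{1/3}+\sqrt{\frac1n+6\eta}.
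\end{aligned}\tag{3}
$$

This follows from (2), term by term.

### 2.4. Proof of Theorem 1

Fix $P$ and write $E=E_P$ and $\rho=\rho_P$. The c.d.f. $H$ of $u_0$ satisfies $|H(a)-H(b)|\le\rho(a-b)$. If $P_x$ is the law of $x_0$, then

$$
\tilde F_n(s)=\int H\big(s+\hat m_n(x)-m_P(x)\big)\,P_x(dx).
$$

Define $F_i$ by the same formula with $\hat m_n^{[i]}$ in place of $\hat m_n$. Thus $F_i$ is the c.d.f. of $\hat u_i$ given $T_n^{[i]}$. Comparing integrands and using stability, we get

$$
|F_i(s)-F_i(s')|\le\rho(s-s'),\qquad E\|\tilde F_n-F_i\|_\infty\le\eta. \tag{4}
$$

**Step 1: From the supremum to pairs.** Let $G$ be the empirical c.d.f. of the points $U_i=\tilde F_n(\hat u_i)$, and fix $s\in\mathbb R$.

- If $\tilde F_n(s)<t<\hat F_n(s)$, then $\hat u_i\le s$ implies $U_i\le t$, so $G(t)\ge\hat F_n(s)$.
- If $\hat F_n(s)<t<\tilde F_n(s)$, then $U_i\le t$ implies $\hat u_i\le s$, so $G(t)\le\hat F_n(s)$.

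In both cases $|G(t)-t|\ge|\hat F_n(s)-t|$. Square, integrate over the $t$ between $\tilde F_n(s)$ and $\hat F_n(s)$, and take the supremum over $s$. This gives

$$
\frac{D_n^3}{3}\le\int_0^1(G(t)-t)^2\,dt=\frac1{n^2}\sum_{i,j=1}^nh(U_i,U_j), \tag{5}
$$

where, for $a,b\in[0,1]$,

$$
h(a,b)=\int_0^1(\mathbf 1\{a\le t\}-t)(\mathbf 1\{b\le t\}-t)\,dt .
$$

Directly from this definition, $h$ is 1-Lipschitz in each argument, $\int_0^1h(a,b)\,da=0$, and $h(a,a)=(a^3+(1-a)^3)/3\le1/3$.

**Step 2: One pair.** Fix $i\ne j$. Let $z_*$ be a copy of $z_i$ that is independent of $T_n$. Let $\hat u_j^*$ be the residual $\hat u_j$ recomputed with $z_*$ in place of $z_i$. Then

$$
E\rho(\hat u_j-\hat u_j^*)\le2\eta. \tag{6}
$$

To see this, insert $z_*$ next to $z_i$ in $T_n^{[j]}$. The result is an i.i.d. sample $S$ of size $n$ that is independent of $x_j$. Deleting $z_*$ from $S$ gives the training sample for $\hat u_j$, and deleting $z_i$ gives the one for $\hat u_j^*$. By stability, each of the two residuals has expected $\rho$-distance at most $\eta$ from $y_j-M_n(S,x_j)$. Subadditivity of $\rho$ gives (6).

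Now put $V=F_i(\hat u_i)$ and $W=F_i(\hat u_j^*)$, and condition on $(T_n^{[i]},z_*)$. Then $W$ is constant. Moreover, $V$ is uniform on $[0,1]$, because $\hat u_i$ has the continuous c.d.f. $F_i$. Hence $Eh(V,W)=0$. By the Lipschitz property of $h$, (4) and (6),

$$
Eh(U_i,U_j)\le E|U_i-V|+E|U_j-W|
\le2E\|\tilde F_n-F_i\|_\infty+E\rho(\hat u_j-\hat u_j^*)\le4\eta .
$$

Taking expectations in (5) gives $ED_n^3/3\le1/(3n)+4\eta$, which is (1).

**Deduction of (2).** Let $r=P(|u_0|\le L)$, so that $r\le r^{1/3}\le(2L\|f_{u,P}\|_\infty)^{1/3}$. Since $D_n\le1$, Jensen's inequality and (1) give

$$
ED_n\le(1-r)+r\,ED_n\le P(|u_0|>L)+\Big(2L\|f_{u,P}\|_\infty\Big(\frac1n+12\eta\Big)\Big)^{1/3}.
$$

Finally, $2(\frac1n+12\eta)\le8(\frac1{2n}+3\eta)$. ∎

## 3. Asymptotics

The bound (1) involves neither the dimension nor the accuracy of the predictor. The Lemma and Jensen's inequality therefore give the following result at once.

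**Theorem 2.** *For each $n$, let $\mathcal P_n$ satisfy (C1) in an arbitrary dimension $p_n$, and let the predictor be $\eta_n$-stable with respect to $\mathcal P_n$. Then*

$$
\sup_{P\in\mathcal P_n}E_P\sup_{0<\alpha<1}\big|P(y_0\in PI_\alpha(T_n,x_0)\,\|\,T_n)-(1-\alpha)\big|
\le2\sup_{P\in\mathcal P_n}E_PD_n\le2\Big(\frac1n+12\eta_n\Big)^{1/3}.
$$

*If $\eta_n\to0$, all three quantities tend to zero.*

This contains Theorem 2 of Leeb and Steinberger (2020). That result also requires symmetry, a uniform bound on the scaled error densities, and uniform boundedness in probability of the scaled errors and estimation errors. Under (C1), only stability remains to be checked for a given predictor. We do not revisit their verification of it for M-estimators and James–Stein-type estimators, or their results on interval length.

## 4. Remarks

### 4.1. Related methods

- **The original proof.** The route to (3) begins with the second-moment inequality of Bousquet and Elisseeff (2002, Lemma 9), applied to indicator losses. It then truncates the real line and discretizes what remains. The parameters $L$ and $\mu$ and the two tail probabilities come from the truncation. Here Step 2 replaces the cited inequality, and (5) replaces the truncation and the grid. No parameter has to be tuned.

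- **The Lévy gauge.** Amann, Leeb and Steinberger (2025) introduce this distance and use it to treat non-symmetric predictors and, with inflated intervals, discontinuous responses. Amann (2025) extends the approach to conformal prediction. Control of a supremum by an integrated squared difference already occurs in this line of work, on the scale of the residuals. Their asymptotic coverage theorems assume a stochastically bounded prediction error or conformity score. The necessity result for boundedness in Amann, Leeb and Steinberger (2025, Proposition 5.1) concerns interval length, so it does not conflict with Theorem 2.

- **Exchangeability arguments.** Barber et al. (2021) prove unconditional coverage bounds for inflated jackknife intervals under stability. Liang and Barber (2025) prove one-sided conditional bounds for the jackknife+ without a boundedness assumption. They use symmetry and stability under the addition of many observations.

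- **Classical ingredients.** The integral in (5) is the Cramér–von Mises distance, and $h$ is its usual kernel. The cubic inequality is known in discrepancy theory; see Proinov (1985), who sharpens an estimate of Niederreiter. Expanding a squared leave-one-out error into pairs and decoupling them through stability goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979). The contribution of this note is to carry out that decoupling after the random transformation $\tilde F_n$, where it controls the supremum directly.

### 4.2. Extensions

- **Dependent errors and Hölder conditions.** Suppose that the data are i.i.d. and that the conditional c.d.f. $H_x$ of $y_0$ given $x_0=x$ satisfies $|H_x(a)-H_x(b)|\le K|a-b|^\gamma$ for all $x,a,b$, where $K<\infty$ and $\gamma\in(0,1]$. Define stability with the subadditive function $\rho(a)=(K|a|^\gamma)\wedge1$. Since $\tilde F_n(s)=\int H_x(s+\hat m_n(x))\,P_x(dx)$, the bounds (4) still hold. The rest of the proof of (1) is unchanged.

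- **Cross-validation.** Steinberger and Leeb (2023) also study $k$-fold residuals. Assume (C1), take $k\ge2$ consecutive folds of equal size, and let $\hat m_n^{[i]}$ be computed by a map $M_{n-n/k}$ from the sample without the fold of $i$. With stability defined accordingly, (1) holds again. In Step 2, resample the whole fold of $i$ if $j$ lies in another fold, and take $\hat u_j^*=\hat u_j$ otherwise. In both cases, condition on all observations except $z_i$.

- **Rates.** The linear dependence on $\eta$ in (1) cannot be improved. For $\eta\in(0,1]$, let $y_0$ be uniform on $[0,1]$ and independent of $x_0$, and take $M_{n-1}=0$ and $M_n=\mathbf 1\{y_1\le\eta\}$. This predictor is η-stable, and $D_n=1$ with probability at least $\eta$. We make no claim that the cube-root bound on the first moment is optimal.
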